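# The Number of Simulated Customers Needed in Choice-Based Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simulation turns pricing under a random utility model into a deterministic problem over a list of customers, whose length governs the cost of exact algorithms. We study the shortest list that reproduces expected revenue within $\varepsilon$ at all prices in $[0,1]^J$, in the worst case over models with $J\ge2$ products and linear-in-price utilities. For $\varepsilon\le c\,2^{-J}$, with $c$ an absolute constant, this length is $2^{\Theta(J)}\varepsilon^{-4/3}$. The Monte Carlo exponent $2$ thus falls to $4/3$ for every fixed $J\ge 2$, and no further. A model-free algorithm selects such a list from independent draws, and its guarantee extends to nonlinear utilities whose indifference curves cross boundedly often. Once $J$ is a large multiple of $\log(1/\varepsilon)$, independent draws are nearly optimal: for each $\gamma>0$ and small $\varepsilon$, the length lies between $\Omega_\gamma(J\varepsilon^{-2+\gamma})$ and $O(J\log J\,\varepsilon^{-2})$. Both lower bounds hold for mixed logit models that depend on $J$ and $\varepsilon$, against arbitrarily chosen and weighted customers. For fixed numbers of products and individuals, the exponent $4/3$ persists under capacity constraints, up to logarithmic factors.

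**Keywords:** discrete choice models, optimal pricing, simulation, scenario reduction, discrepancy

## 1 Introduction

A seller of substitutable products must price them jointly, and random utility models are the standard description of how customers respond. When choice probabilities have a closed form, it can be exploited directly. For finite mixtures of logit, this is done by Marandi & Lurkin (2020), van de Geer & den Boer (2022), Pham & Mai (2026) and Zhu et al. (2026).

Paneque et al. (2021) remove the need for a closed form. They draw $R$ utility vectors for each of $N$ individuals and optimize over the resulting $M=NR$ deterministic customers. Haering et al. (2023) solve this choice-based pricing problem (CPP) by spatial branch and bound and by a breakpoint exact algorithm (BEA) with running time $O(J!\,M^J\log M)$. Haering et al. (2025) add capacities. The cost of all these methods grows quickly with $M$. Haering et al. (2023) ask experimentally how large it must be, and do not observe convergence for two prices with up to 22,000 draws per individual.

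With independent draws, the number of customers needed for accuracy $\varepsilon$ is proportional to $\varepsilon^{-2}$. Upper bounds of this order appear in Morgenstern & Roughgarden (2016) and Balcan et al. (2018) for pricing, and in Chierichetti et al. (2021) for choice from assortments. The customers need not be independent, however. Quasi-random draws are common in estimation (Bhat, 2001), and scenario reduction is common in stochastic programming (Henrion et al., 2009). We are not aware of work that determines how much such designs can save in the CPP.

The closest results come from discrepancy theory. The bound of Matoušek (1995) implies that $O_J(\varepsilon^{-2+2/(J+1)})$ customers suffice for linear utilities, which gives the exponent $4/3$ for two products. A choice region can also be viewed as a Cartesian product of half-planes. The theorem of Matoušek (2000) on such products then yields $O_{J,\gamma}(\varepsilon^{-4/3-\gamma})$ for every $\gamma>0$. On the other side, the half-plane lower bound of Alexander (1990) suggests that $4/3$ cannot be improved. Tensor product constructions give lower bounds of order $\varepsilon^{-2}$ for sketches of high-dimensional marginals (Kasiviswanathan et al., 2010; Liberty et al., 2016).

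These results leave open the exact order in $\varepsilon$ beyond two products, the cost of additional products, and the point at which careful selection stops paying. We address all three for linear utilities, in the worst case over models and for accuracy at all prices in $[0,1]^J$.

- For $J\ge2$ and $\varepsilon\le c\,2^{-J}$, the number of customers needed is $2^{\Theta(J)}\varepsilon^{-4/3}$. There is no logarithmic factor, and the exponential dependence on $J$ is necessary.
- For $J$ a large multiple of $\log(1/\varepsilon)$ or more, no design improves on independent draws by more than $\log J$ times a small power of $1/\varepsilon$.

The main new ingredient is a discrepancy bound of order $n^{1/4}$ for intersections of prefixes of several changing orders on $n$ items. It uses the fact that all comparisons deciding the purchase of a product involve that product's price. It does not use linearity.

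Section 2 defines the problem and states the main theorem. Section 3 collects the properties we need, and Section 4 presents the selection algorithm. Section 5 proves the lower bounds. Section 6 treats capacities and mixed logit models with bounded price coefficients, and Section 7 concludes.

## 2 Problem definition

There are $J$ products and an opt-out alternative $0$ with price $p_0=0$. A customer *type* $t$ has an opt-out utility $U_{0t}\in\mathbb R$. Each product $i$ is either unavailable to $t$ or has a utility $U_{it}(p_i)$. The type is *linear* if
$$U_{it}(p_i)=c_{it}-b_{it}p_i,\qquad b_{it}>0 .$$
The customer chooses an alternative of highest utility. Ties go to the highest price, and then to the smallest index.

A *model* is a probability distribution over types. We assume that types have finitely many real parameters, with jointly Borel utilities. A population of $N$ individuals is a model: pick an individual uniformly, then draw the utilities. A *mixed logit* is a linear model in which $U_{0t}$ and the $c_{it}$ contain additive standard Gumbel terms, independent of each other and of everything else.

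Let $S_i(p)$ be the set of types that choose $i$ at prices $p$, and let $P_i(p)$ be its probability. The expected revenue per customer is
$$F(p)=\sum_{i=1}^Jp_iP_i(p).$$

A *sample of size $M$* is a list of $M$ types with nonnegative weights $\pi_t$ that sum to one. Its choice probabilities and revenue are denoted by $\hat P_i$ and $\hat F$. The sample is *$\varepsilon$-accurate* if
$$|\hat F(p)-F(p)|\le\varepsilon\qquad\text{for all }p\in[0,1]^J .$$
In that case, a maximizer of $\hat F$ over any subset of the cube is $2\varepsilon$-optimal there for $F$. Likewise, every bound computed for $\hat F$ in a branch and bound tree is valid for $F$ up to $\varepsilon$.

Let $M_J(\varepsilon)$ be the least $M$ such that every linear model has an $\varepsilon$-accurate sample of at most $M$ linear types. These types need not lie in the support of the model. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $\log$ is to base two.

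**Theorem 2.1.** *Let $J\ge2$.*

*(a) If $0<\varepsilon\le c\,2^{-J}$, then*
$$c\,2^{J/200}\,\varepsilon^{-4/3}\ \le\ M_J(\varepsilon)\ \le\ C^J\varepsilon^{-4/3}.$$

*(b) For every $\gamma\in(0,1)$ there are $c_\gamma,C_\gamma>0$ such that, if $0<\varepsilon\le c$ and $J\ge C_\gamma\log(1/\varepsilon)$, then*
$$c_\gamma\,J\,\varepsilon^{-2+\gamma}\ \le\ M_J(\varepsilon)\ \le\ C\,J\log J\;\varepsilon^{-2}.$$

*The upper bounds hold for all $\varepsilon\in(0,1]$, with equal weights. The lower bounds hold for mixed logit models that depend on $J$ and $\varepsilon$.*

The upper bounds follow from Theorem 4.4 and Proposition 3.2. The lower bounds are Propositions 5.4 and 5.2.

## 3 Problem properties

### 3.1 Choices as intersections of prefixes

For the upper bound, we let the utility of an available product be any decreasing bijection of $\mathbb R$. A continuous, strictly decreasing utility on a compact price interval can be extended linearly to such a function. For products $i\ne j$, define
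$$y_{ijt}(x)=U_{jt}^{-1}\big(U_{it}(x)\big),\qquad v_{it}=U_{it}^{-1}(U_{0t}).$$
Thus $y_{ijt}(x)$ is the price of $j$ at which $t$ is indifferent between $j$ and product $i$ at price $x$, and $v_{it}$ is the reservation price of $i$. If $i$ is unavailable, put $v_{it}=-\infty$ and $y_{ijt}=+\infty$. If only $j$ is unavailable, put $y_{ijt}=-\infty$.

A model has *crossing number at most $\tau$* if, for all $i\neq j$ and all types $t,t'$, the real line splits into at most $\tau$ intervals on each of which $y_{ijt}$ is below, equal to, or above $y_{ijt'}$. Single points count as intervals.

Linear models have $\tau=3$. The crossing number is also finite for any parametric family of such utilities built from arithmetic operations, exponentials and logarithms, since the real exponential field is o-minimal (Wilkie, 1996). This covers Box–Cox transforms and logarithmic income effects.

A *moving system* on a finite set $V$ consists of $m$ linear orders that change in finitely many steps. Each step exchanges two neighbors in one of the orders. The system has *swap number $\tau$* if each pair is exchanged at most $\tau$ times in each order. A *range* is a set that, at some time, is the intersection of one prefix from each order. Restricting a moving system to a subset of $V$ does not increase its swap number.

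**Proposition 3.1.** *Let $V$ be a finite list of types from a model with crossing number at most $\tau$. There is a moving system of $J$ orders on $V$, with swap number $J\tau$, in which $S_i(p)\cap V$ is a range for every $i\ge1$ and $p\in\mathbb R^J$.*

*Proof.* Fix $i$ and $x$. Order $V$ once by decreasing $v_{it}$, and once by increasing $y_{ijt}(x)$ for each product $j\ne i$. Break ties by position in the list.

When $p_i=x$, type $t$ chooses $i$ exactly if $v_{it}\ge x$ and $y_{ijt}(x)\le p_j$ for all $j\neq i$. Here some inequalities are strict, and the tie-breaking rule determines which ones from $p$ alone. Each condition defines a prefix.

As $x$ increases, each pair changes its relative position at most $\tau-1$ times in each order. We pass from one tuple of orders to the next by exchanges of neighbors, exchanging only the pairs that must change. Running through $i=1,\dots,J$ in turn adds at most $J-1$ exchanges per pair and order. □

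### 3.2 Independent draws

We use the following standard bound. For a class of $[0,1]$-valued functions of pseudo-dimension $v$, the expected largest difference between a mean and its average over $n$ independent draws is at most $C\sqrt{v/n}$ (van der Vaart & Wellner, 1996, Sections 2.6 and 2.14).

**Proposition 3.2.** *Take $n$ independent draws with equal weights. If the crossing number is at most $\tau$, then*
$$\mathbb E\sup_{p\in\mathbb R^J,\ i\ge1}|\hat P_i(p)-P_i(p)|\le C\sqrt{(J\log 2J+\log\tau)/n}.$$
*If the model is linear, then* $\ \mathbb E\sup_{p\in[0,1]^J}|\hat F(p)-F(p)|\le C\sqrt{J\log (2J)/n}$.

*Proof.* By Proposition 3.1, the sets $S_i(p)$ have at most $(1+J^2\tau k^2)(k+1)^J$ traces on $k$ types. Their VC dimension is therefore $O(J\log2J+\log\tau)$.

For $k$ linear types and $k$ thresholds, the set of types that pay more than their threshold is constant on each face of an arrangement of $O(J^2k)$ hyperplanes in price space. There are at most $(CJk)^J$ faces, so the pseudo-dimension of the revenue functions is $O(J\log 2J)$. □

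### 3.3 Halving

The next lemma is the usual passage from discrepancy to small samples (Matoušek et al., 1993).

**Lemma 3.3.** *Let $\mathcal G$ be a class of $[0,1]$-valued functions that contains the constant $1$. Suppose that every list of $n$ types has signs $\chi_t=\pm1$ with $|\sum_t\chi_tf(t)|\le\Delta(n)$ for all $f\in\mathcal G$. Then every list of $2^kM$ types contains $M$ types on which the average of each $f\in\mathcal G$ differs from its average on the whole list by at most*
$$\sum_{l=1}^k\frac{2\Delta(2^lM)}{2^lM}.$$

*Proof.* For even $n$, flipping at most $\Delta(n)/2$ signs makes the two sign classes equally large. All signed sums are then at most $2\Delta(n)$ in absolute value. Keeping the positive class changes the average of $f$ by $n^{-1}\sum_t\chi_tf(t)$. Repeat $k$ times. □

## 4 Breakpoint thinning algorithm (BTA)

The algorithm draws more customers than it needs and repeatedly discards half of them. To choose a half, it writes every range as a union of *canonical sets* and balances these.

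### 4.1 Fixed orders

For orders that do not move, we use the range tree of Bentley (1980).

**Lemma 4.1.** *Let $W$ have at most $2^k$ elements and carry $D$ fixed orders. There is a family of canonical subsets of $W$, each with a shape $(h_1,\dots,h_D)$ of nonnegative integers and a depth $h=\sum_jh_j\le k$, such that:*

1. *the sets of one shape are disjoint, number at most $2^h$, and have at most $2^{k-h}$ elements each;*
2. *every intersection of $D$ prefixes is a disjoint union of canonical sets, at most one of each shape.*

*Proof.* For each $h_1\le k$, cut the first order into consecutive blocks of length $2^{k-h_1}$. By binary expansion, a prefix is a disjoint union of blocks, at most one for each $h_1$. Apply the same construction to the remaining orders inside each block. □

For $D=m+1$ there are $\binom{h+m}{m}$ shapes of depth $h$. Evaluating $\sum_h\binom{h+m}{m}x^h=(1-x)^{-m-1}$ at $x=2^{-1/8}$ gives
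$$\binom{h+m}{m}\le A\,2^{h/8},\qquad A:=13^{m+1}.\tag{1}$$

### 4.2 Moving orders

We split a range according to the order in which it is resolved most finely. Within one block of that order, and over a suitable stretch of time, the other orders can be treated as fixed. The choice of block boundaries that are rarely crossed follows an idea from line arrangements (Matoušek, 1990).

**Proposition 4.2.** *Consider a moving system of $m$ orders on $n$ items with swap number $\tau\ge1$. There is a family of canonical sets, each with a label $(l,h)$ of nonnegative integers, such that:*

1. *a set labeled $(l,h)$ has at most $2^{l+2-h}$ items;*
2. *at most $11m^2A\tau n^2\,2^{9h/8-2l}$ sets are labeled $(l,h)$;*
3. *every range is a disjoint union of canonical sets, at most $mA2^{h/8}$ of which are labeled $(l,h)$.*

*Proof.* **Blocks.** Let $L=\lceil\log n\rceil$. In order $j$, give the item of rank $\rho\in\{0,\dots,n-1\}$ the position $\theta_j+\rho$, for an offset $0\le\theta_j<2^L$. For $0\le l\le L$, the *$l$-blocks* are the intervals $[a2^l,(a+1)2^l)$ of positions.

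An exchange of positions $z-1$ and $z$ is an *$l$-event* if $2^l$ divides $z$. Only $l$-events move items between $l$-blocks. The lowest $l$ binary digits of $\theta_j$ determine the $l$-events of order $j$. The two values of the next digit select complementary subsets of them as the $(l+1)$-events. We always take the smaller subset. The total number of $l$-events, over all orders, is then at most $m\tau n^2/2^{l+1}$.

**Pieces.** At some time, a range $S$ consists of the items whose position in each order $j$ is below some $z_j<2^{L+1}$. Put $z_j^{(l)}=2^l\lfloor z_j/2^l\rfloor$, and let $S^{(l)}$ be the range with these thresholds at the same time. Then
$$S=S^{(0)}\supseteq S^{(1)}\supseteq\dots\supseteq S^{(L+1)}=\emptyset .$$
Split $S^{(l)}\setminus S^{(l+1)}$ according to the first order $j$ in which an item has position at least $z_j^{(l+1)}$. This gives at most $m$ nonempty *pieces*. Piece $j$ consists of the items that lie in the $l$-block $[z_j^{(l+1)},z_j^{(l)})$ of order $j$ and satisfy an upper bound on their $l$-block index in each other order.

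**Cells.** Fix $l$ and put $s=2^l<2n$. A *record* is an item together with a maximal time interval during which its $m$ block indices stay constant. Each $l$-event starts two records, so there are at most $n+m\tau n^2/s$ records.

Now fix an order $j$ and one of its blocks, and consider the records in that block. At most $s$ of them are alive at any time, and at most two start in one step. Divide time into consecutive epochs, ending an epoch as soon as $s$ or more of these records have started after its first moment. An epoch then meets at most $2s+1\le2^{l+2}$ records. Call a block together with one of its epochs a *cell*.

Each order has fewer than $4n/s$ blocks. Every epoch but the last in its block accounts for at least $s$ records. Over all orders, the number of cells is therefore at most
$$m\Big(\frac{4n}{s}+\frac ns+\frac{m\tau n^2}{s^2}\Big)\le\frac{11m^2\tau n^2}{s^2}.$$

**Canonical sets.** A piece corresponds to a set of records of one cell. They are the records that start no later than the given time, end no earlier, and satisfy $m-1$ bounds on their block indices. This is an intersection of prefixes of $m+1$ *fixed* orders on the records of the cell.

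Apply Lemma 4.1 to every cell, with $k=l+2$ and $D=m+1$, and label the sets of depth $h$ by $(l,h)$. The records in a piece belong to distinct items. We may therefore discard canonical sets that contain two records of one item, and regard the others as sets of items. The three claims follow from Lemma 4.1 and (1). □

### 4.3 Choosing the signs

We use the partial coloring theorem of Lovett & Meka (2015). Let $B_1,\dots,B_k$ be subsets of an $n$-element set, let $x^0\in[-1,1]^n$, and let $\delta>0$ be small. Suppose that $\lambda_1,\dots,\lambda_k\ge0$ satisfy
$$\sum_je^{-\lambda_j^2/16}\le n/16.\tag{2}$$
Then a randomized algorithm finds, in expected time polynomial in $k$, $n$ and $1/\delta$, a point $x\in[-1,1]^n$ such that $|\sum_{t\in B_j}(x_t-x^0_t)|\le\lambda_j\sqrt{|B_j|}$ for all $j$, and $|x_t|\ge1-\delta$ for at least $n/2$ coordinates.

**Proposition 4.3.** *A moving system of $m$ orders on $n$ items with swap number $\tau\ge1$ has signs $\chi_t=\pm1$ such that every range $S$ satisfies*
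$$\Big|\sum_{t\in S}\chi_t\Big|\le C^m(\tau n)^{1/4}.$$

*Proof.* Let $s_1$ be the least power of two with $s_1^2\ge C_1m^2A\tau n$, where $C_1$ is a large absolute constant. Write $2^l=s_12^u$. By Proposition 4.2, the canonical sets with parameters $(u,h)$ have at most $4s_12^{u-h}$ items, and there are at most $(11n/C_1)\,2^{9h/8-2u}$ of them. Give them the threshold
$$\lambda_{uh}=\begin{cases}0&\text{if }u\ge0\text{ and }h\le 3u/2,\\[2pt] 4\sqrt{2|u|+h}&\text{otherwise.}\end{cases}$$
The left side of (2) is at most $11n/C_1$ times
$$\sum_{u\ge0}\ \sum_{h\le3u/2}2^{9h/8-2u}\ +\ \sum_{u\in\mathbb Z}\ \sum_{h\ge0}\Big(\frac4{e^2}\Big)^{|u|}\Big(\frac{2^{9/8}}e\Big)^h .$$
The first inner sum is $O(2^{-5u/16})$, and both ratios in the second series are below one. Hence (2) holds for large $C_1$.

The resulting partial coloring changes the sum over any range by at most
$$8mA\sqrt{s_1}\sum_{(u,h):\ \lambda_{uh}>0}\sqrt{2|u|+h}\;\,2^{u/2-3h/8}.$$
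The terms with $u<0$ have a finite sum. For $u\ge0$ we have $u<2h/3$, so the power of two is at most $2^{-h/24}$, and these terms also have a finite sum. The change is thus at most $CmA\sqrt{s_1}\le C^m(\tau n)^{1/4}$.

Start from $x^0=0$ with $\delta=1/(20n)$. After each partial coloring, freeze the coordinates with $|x_t|\ge1-\delta$ and repeat on the system restricted to the other items. Their number at least halves in each round, so the bounds form a geometric series. Rounding all coordinates to $\pm1$ at the end changes each sum by less than one. □

### 4.4 The algorithm

> **Algorithm 1: Breakpoint thinning algorithm (BTA)**
>
> **Result:** $M$ equally weighted types.
>
> 1. Let $k\ge0$ be least with $2^k\ge\sqrt M$. Draw a list $V$ of $2^kM$ independent types.
> 2. While $|V|>M$:
>    - build the moving system of Proposition 3.1 on $V$;
>    - compute the signs of Proposition 4.3;
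>    - flip as few signs as needed to balance them, and keep the positive half.
> 3. Return $V$.

**Theorem 4.4.** *For any model with crossing number at most $\tau$, the BTA uses fewer than $2M^{3/2}$ draws. With probability at least $3/4$, its output satisfies*
$$\sup_{p\in\mathbb R^J}\ \sum_{i=0}^J|\hat P_i(p)-P_i(p)|\le C^J\tau^{1/4}M^{-3/4}.$$
*For linear models, it performs $2^{O(J)}M^{O(1)}$ arithmetic operations in expectation.*

*Proof.* By Proposition 3.2 and Markov's inequality, with probability at least $3/4$ the initial list has error at most $C\sqrt{J\log2J+\log\tau}\;M^{-3/4}$ on every $S_i(p)$ with $i\geq 1$.

The whole list is a range. Propositions 3.1 and 4.3 therefore let us apply Lemma 3.3 with $\Delta(n)=C^J(J\tau n)^{1/4}$. The halving errors form a geometric series with sum at most $C^J\tau^{1/4}M^{-3/4}$. The error for the opt-out is at most the sum of the other errors, and factors polynomial in $J$ are absorbed into $C^J$.

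For $n$ linear types, the moving system is obtained by sorting the $O(J^2n^2)$ intersections of indifference lines. There are $2^{O(J)}n^{O(1)}$ canonical sets, and the partial coloring algorithm is polynomial in their number. □

This proves the upper bound in Theorem 2.1(a). For a linear model, the output is an ordinary CPP instance with $M$ individuals and one draw each, so existing solvers apply unchanged. Its size does not depend on the population size $N$. Combined with the BEA, it gives $2\varepsilon$-optimal prices in time $2^{O(J^2)}\varepsilon^{-4J/3}\log(1/\varepsilon)+2^{O(J)}\varepsilon^{-O(1)}$. With $\varepsilon^{-2}$ independent draws, the exponent $4J/3$ would be $2J$.

## 5 Lower bounds

### 5.1 Switch products

Both lower bounds use auxiliary products that turn parts of the population on and off. Let $w\ge2$ be a power of two and let $K\ge0$. Put $\Omega=\{1,\dots,w\}^K$ and $n=w^K$. A *box* is the empty set or a product set $A_1\times\dots\times A_K\subseteq\Omega$. The norms $\|\cdot\|_1\le\|\cdot\|_2$ of functions on $\Omega$ refer to the uniform probability measure. Define
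$$m_0=\Big\lfloor\frac{n}{100(wK+1)}\Big\rfloor,\qquad d_0=\frac{(4w)^{-K/2}}{200}.$$

**Lemma 5.1.** *There is a random box $A$ such that $g(\rho)=\mathbb P(\rho\in A)$ satisfies $\|g-f\|_1\ge d_0$ for every linear combination $f$ of at most $m_0$ box indicators.*

*Proof.* We first show that, for every $\zeta:\Omega\to\{\pm1\}$, the function
$$g=2^{-K-1}\big(1+\zeta/\sqrt n\big)$$
comes from a random box. The $K$-fold tensor products of rows of a $w\times w$ Hadamard matrix form an orthonormal basis of $\pm1$-valued functions $\psi$ on $\Omega$. By Cauchy–Schwarz, the coefficients of $\zeta/\sqrt n$ in this basis have absolute sum at most one. So $(1+\zeta/\sqrt n)/2$ is a convex combination of the functions $(1\pm\psi)/2$. Each of these is a sum of at most $2^K$ box indicators. Since the empty set is a box, $g$ is a convex combination of box indicators.

If $m_0=0$, take $\zeta=1$. Otherwise $K\ge1$ and $m_0+1\le n/100$. There are at most $2^{wKm_0}\le2^{0.01n}$ choices of $m_0$ boxes. For each choice, the functions $f-2^{-K-1}$ lie in a space of dimension at most $n/100$. By Sauer's lemma, the number of sets $\{f>2^{-K-1}\}$ is then at most
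$$\sum_{i\le n/100}\binom ni\le2^{0.081n}.$$
The same sum counts the sets within Hamming distance $n/100$ of a given one.

Since $0.01+2(0.081)<1$, there is a $\zeta$ for which $\{\zeta=1\}$ differs from every set $\{f>2^{-K-1}\}$ in more than $n/100$ points. At those points, $|g-f|\ge2^{-K-1}n^{-1/2}=100\,d_0$. □

We divide the products into *main* and *auxiliary* ones, and count the opt-out as auxiliary. The auxiliary products include $wK$ *switches* $(k,a)$, with $k\le K$ and $a\le w$. Each customer draws a box $A$ from Lemma 5.1.

- If $A$ is empty, the opt-out has utility $1$ and no switch is available.
- Otherwise, the opt-out has utility $-1$. Switch $(k,a)$ is available exactly when $a\notin A_k$, and has utility $1-3p/\varepsilon$ at price $p$.

Any remaining auxiliary products are unavailable. In *setting* $\rho\in\Omega$, the switches $(k,\rho_k)$ have price $0$ and all other auxiliary products have price $\varepsilon$. A customer's best auxiliary alternative is then free. Its utility is $-1$ if $\rho\in A$, and $1$ otherwise.

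Now let $t$ be an arbitrary linear type in a sample. On $[0,1]^J$, we may replace an unavailable product by one of very low utility. Let $V_t(\rho)$ be the best auxiliary utility of $t$ in setting $\rho$. It is the maximum of a constant and $K$ terms that each depend on one coordinate of $\rho$. Hence
$$\{\rho:V_t(\rho)\le v\}\ \text{ is a box for every } v.\tag{3}$$
An auxiliary choice earns at most $\varepsilon$. Main prices will exceed $\varepsilon$, so a tie between a main and an auxiliary alternative goes to the main one.

The two models below have no Gumbel terms, and we prove the bounds under the weaker hypothesis
$$|\hat F-F|\le2\varepsilon\quad\text{at the price vectors used in the proof.}\tag{4}$$
At those vectors, every comparison that affects the price paid either has a margin of at least $1/4$, or involves a utility difference with uniformly bounded density. Adding Gumbel terms of sufficiently small scale therefore changes $F$ there by at most $\varepsilon$. After rescaling the utilities, we obtain a mixed logit all of whose $\varepsilon$-accurate samples satisfy (4).

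### 5.2 Many products

**Proposition 5.2.** *Let $\gamma\in(0,1)$, $\varepsilon\le c$ and $J\ge C_\gamma\log(1/\varepsilon)$. For some mixed logit, every $\varepsilon$-accurate sample of linear types has size at least $c_\gamma J\varepsilon^{-2+\gamma}$.*

*Proof.* Choose $w$ with $\log w/\log(4w)\ge1-\gamma/4$. Let $K\geq 0$ be largest with $28\varepsilon<d_0$. Then $K\le\log(1/\varepsilon)$, so $wK\le\lfloor J/2\rfloor$ for a suitable $C_\gamma$. Maximality gives $(4w)^K\ge c_\gamma\varepsilon^{-2}$, and hence
$$m_0+1\ge\frac{w^K}{100(wK+1)}\ge c_\gamma\varepsilon^{-2+\gamma}.$$

Take $T=\lceil J/2\rceil$ main products. Each customer has exactly one of them available, chosen uniformly and independently of $A$, with utility $2-4p$. Price a set $I$ of main products at $1/2$ and the others at $1$. In setting $\rho$, the revenue is $g(\rho)|I|/(2T)$.

Consider a sample satisfying (4). For each type $t$ in it, let $i(t)$ be a main product maximizing $U_{it}(1/2)$. Put
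$$A^t=\{\rho:V_t(\rho)\le U_{i(t)t}(1/2)\},\qquad \hat g_i=\sum_{t:\,i(t)=i}\pi_t\mathbf 1_{A^t}.$$
By (3), each $A^t$ is a box.

A type with $i(t)\in I$ and $\rho\in A^t$ pays at least $1/2$. Therefore, for every $I$ and $\rho$,
$$\sum_{i\in I}\big(\hat g_i(\rho)-g(\rho)/T\big)\le4\varepsilon .$$
When $I$ contains all main products, these types pay exactly $1/2$ and the others pay at most $\varepsilon$. In that case the same sum is at least $-6\varepsilon$. Together, these bounds give $\sum_i|\hat g_i(\rho)-g(\rho)/T|\le14\varepsilon$.

Averaging over $\rho$ yields
$$\sum_i\|T\hat g_i-g\|_1\le14\varepsilon T<d_0T/2 .$$
So at least $T/2$ products satisfy $\|T\hat g_i-g\|_1<d_0$. By Lemma 5.1, each of them equals $i(t)$ for more than $m_0$ types. The sample thus has size at least $J(m_0+1)/4$. □

### 5.3 Few products

We combine the switches with a version of the Fourier method for half-planes (Beck & Chen, 1987). Let $\mu$ be Lebesgue measure on $Q=[0,1]^2$, and let $Q'=[1/4,3/4]^2$. Fix a smooth probability density $\phi$ supported in the unit disc, and put $\phi_h(z)=h^{-2}\phi(z/h)$. For a unit vector $e$, write $H(e,r)=\{z:e\cdot z<r\}$.

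**Lemma 5.3.** *Let $0<\delta\le1/2$ and $a\in[0,1]$. Let $\nu$ be a nonnegative measure on $\mathbb R^2$ of mass at most one, with $|\nu(\mathbb R^2)-a|\le\delta$. Suppose that*
$$|\nu(H(e,r))-a\,\mu(H(e,r))|\le\delta\qquad\text{whenever } e_1\ge\delta^2\text{ and }|r|\le3 .$$
*Then $\int_{Q'}(\nu*\phi_h-a)^2\le C\delta^2h^{-3}$ for all $0<h\le1/4$.*

*Proof.* The hypothesis for $e=(1,\pm1)/\sqrt2$ shows that $\nu$ has mass at most $6\delta$ outside $\{|z_1|+|z_2|\le3\}$. Remove this mass, subtract $a\mu$, and add a signed atom of size at most $7\delta$ at $(2,0)$ to make the total mass zero. The resulting signed measure $\sigma$ is supported in the disc of radius $3$. On $Q'$, it satisfies $\sigma*\phi_h=\nu*\phi_h-a$.

Write $e=(\cos\theta,\sin\theta)$ with $|\theta|\le\pi/2$. The quantity $\sigma(H(e,r))$ vanishes for $|r|>3$. It is at most $14\delta$ in absolute value if $e_1\ge\delta^2$. On the remaining angles, which have measure $O(\delta^2)$, it is bounded by a constant. Hence
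$$\int_{-\pi/2}^{\pi/2}\int_{\mathbb R}\sigma(H(e,r))^2\,dr\,d\theta\le C\delta^2 .$$
The Fourier transform of $r\mapsto\sigma(H(e,r))$ is $\hat\sigma(\omega e)/(\mathrm i\omega)$. By Plancherel's theorem and polar coordinates, the left side equals $(2\pi)^{-1}\int_{\mathbb R^2}|\hat\sigma(\xi)|^2|\xi|^{-3}d\xi$. Since $|\hat\phi(\xi)|^2\le C|\xi|^{-3}$ for all $\xi\ne0$, a second use of Plancherel's theorem gives $\int(\sigma*\phi_h)^2\le C\delta^2h^{-3}$. □

**Proposition 5.4.** *Let $J\ge2$ and $\varepsilon\le c\,2^{-J}$. For some mixed logit, every $\varepsilon$-accurate sample of linear types has size at least $c\,2^{J/200}\varepsilon^{-4/3}$.*

*Proof.* **The model.** Take $w=128$, $K=\lfloor(J-2)/128\rfloor$, and two main products. Put $\delta=50\varepsilon$ and $\eta=\delta^2/100$. Write $x=p_1-1/4$ and $y=p_2-3/4$. Each customer draws $z\in Q$ uniformly and independently of $A$, and has utilities
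$$U_1=-\eta z_1-(1+z_2)x,\qquad U_2=-y .$$
On $[0,1]^2$, their maximum lies in $[-1/4,3/4]$. The customer therefore buys a main product exactly when $\rho\in A$. Product 1 is strictly preferred to product 2 exactly when $z$ lies in
$$H_p=\{z:\eta z_1+xz_2<y-x\}.$$
The difference $U_1-U_2$ has density at most $1/\eta$, and
$$F(p_1,p_2,\rho)=g(\rho)\big(p_2-(p_2-p_1)\mu(H_p)\big).\tag{5}$$

**The sample.** Consider a sample of size $M$ satisfying (4). Its price coefficients are positive, so each type $t$ has a point $z^t\in\mathbb R^2$ such that $U_{1t}>U_{2t}$ exactly when $z^t\in H_p$. Put
$$A^t=\{\rho:V_t(\rho)\le\max(U_{1t}(1),U_{2t}(1))\},\qquad\hat g=\sum_t\pi_t\mathbf 1_{A^t}.$$
Let $\nu_\rho$ be the measure with mass $\pi_t$ at $z^t$ for each $t$ with $\rho\in A^t$.

At $p_1=p_2=1$, hypothesis (4) gives $|\hat g(\rho)-g(\rho)|\le3\varepsilon$. At $p_1=p_2=1/5$, it shows that the types buying a main product have weight at most $g(\rho)+10\varepsilon\le\hat g(\rho)+13\varepsilon$.

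Now let $1/5\le p_1<p_2\le1$. By monotonicity, all types with $\rho\in A^t$ buy a main product, and the other types that do so have weight at most $13\varepsilon$. Hence
$$\big|\hat F(p_1,p_2,\rho)-p_2\hat g(\rho)+(p_2-p_1)\nu_\rho(H_p)\big|\le14\varepsilon .$$
Comparing with (5), we obtain
$$(p_2-p_1)\,\big|\nu_\rho(H_p)-g(\rho)\mu(H_p)\big|\le19\varepsilon .$$

Given $e_1\ge\delta^2$ and $|r|\le3$, choose $x=\eta e_2/e_1$ and $y=x+\eta r/e_1$. Then $H_p=H(e,r)$, $|x|\le0.01$ and $|y|\le0.04$. In particular, $p_1\geq 1/5$ and $p_2-p_1\ge0.45$. So $\nu_\rho$ satisfies the hypotheses of Lemma 5.3 with $a=g(\rho)$.

**Counting types.** Averaging the conclusion of that lemma over $\rho$ gives
$$\int_{Q'}\Big\|\sum_t\pi_t\,\phi_h(z-z^t)\,\mathbf 1_{A^t}-g\Big\|_2^2\,dz\le C\varepsilon^2h^{-3}.\tag{6}$$
Choose $h=\min\{1/4,\sqrt{(m_0+1)/(8\pi M)}\}$. The set of $z$ within distance $h$ of more than $m_0$ of the points $z^t$ has area at most $\pi h^2M/(m_0+1)\le1/8$. On the rest of $Q'$, which has area at least $1/8$, Lemma 5.1 bounds the integrand in (6) below by $d_0^2$. Therefore
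$$h\le C(\varepsilon/d_0)^{2/3}.$$

Since $d_0\ge2^{-J}/200$, a small enough $c$ forces $h<1/4$. It follows that
$$M\ge c\,(m_0+1)\Big(\frac{d_0}{\varepsilon}\Big)^{4/3}\ge c\,\frac{128^K\,512^{-2K/3}}{128K+1}\,\varepsilon^{-4/3}=c\,\frac{2^K}{128K+1}\,\varepsilon^{-4/3}.$$
As $K\ge(J-129)/128$, this is at least $c\,2^{J/200}\varepsilon^{-4/3}$. □

## 6 Extensions

### 6.1 Capacity constraints

With capacities, customers interact, and the unit of simulation is a whole market. A *market* $r$ consists of $N$ linear types and any further data, such as capacities and an arrival order. Its distribution is arbitrary.

Let $D_i(r,p)\in\{0,\dots,N\}$ be the sales of product $i$. We assume that, for fixed $r$, sales depend on $p$ only through the signs of the utility differences and price differences between alternatives. This includes the exogenous priority queue of Haering et al. (2025). The following argument adapts the multilevel decomposition idea of Matoušek (2000).

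**Proposition 6.1.** *Let $J\ge2$ and $R\ge2$. Under the assumption above, there are $R$ markets whose average sales differ from the expected sales by at most*
$$(JN\log R)^{O(J^2)}\,R^{-3/4}$$
*for every product and every $p\in\mathbb R^J$.*

*Proof.* **Cells.** Fix $n$ markets. In one market, the comparisons that involve only $p_i$ and $p_j$ define $O(N)$ lines in the $(p_i,p_j)$-plane. Adding vertical lines through all intersections partitions that plane into $O(N^3)$ parts, each defined by at most four strict or weak linear inequalities. Intersecting one part from each plane gives $(2N)^{O(J^2)}$ cells on which sales are constant. Each cell is defined by $E=4\binom J2$ inequalities, four per plane, some possibly trivial.

Number the cells of each market arbitrarily. Let $W_{iak}$ be the set of markets that sell at least $k$ units of $i$ on their cell number $a$. Then
$$D_i(r,p)=\sum_a\sum_{k=1}^N\mathbf 1[r\in W_{iak}]\prod_{e=1}^E\mathbf 1[p\text{ satisfies inequality }e\text{ of cell }a\text{ of }r].$$
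As $p$ varies, each factor of the product defines a family of sets of markets. It has $O(q^2)$ traces on any $q$ markets, because only two prices are involved.

**Canonical sets.** Consider such a family on a set $W$. The packing lemma of Haussler (1995; see Matoušek, 1999, Chapter 5) states that a subfamily with pairwise Hamming distances above $s\le|W|$ has $O((|W|/s)^2)$ members.

Take maximal such subfamilies for $s=|W|,|W|/2,\dots$, until $s<1$. Link each member to a nearest member of the previous subfamily, and link the first subfamily to the empty set. Call the two set differences along each link canonical. Every set of the family is then a signed sum of $O(\log2|W|)$ canonical sets, and $O((|W|/s)^2)$ canonical sets have size at least $s$.

Apply this to the first factor inside each $W_{iak}$, then to the second factor inside each resulting canonical set, and so on. Grouping sets by size within factors of two shows that each round multiplies the counts by $O(\log2n)$. Include also the set of all markets. For some $\Gamma=(JN\log2n)^{O(J^2)}$, we obtain a family with at most $\Gamma n^2/s^2$ sets of size at least $s$, for every $s\geq 1$. Each $D_i(\cdot,p)$ is a signed sum of at most $\Gamma$ of their indicators.

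**Signs.** Give threshold $0$ to the sets of size at least $\sqrt{32\Gamma n}$, and threshold $4\sqrt{\ln(32\Gamma n)}$ to the other nonempty sets. Each group contributes at most $n/32$ to (2). Iterating partial colorings as in Proposition 4.3 gives signed sums of size at most $\Gamma^{O(1)}n^{1/4}$.

On $n$ markets, the sales vectors take at most $(CJNn)^J$ values as $p$ varies, so the uniform law of large numbers holds. Apply Lemma 3.3 to the functions $D_i/N$, starting from a sufficiently large independent sample. □

Taking $N=1$ and unlimited capacities, Proposition 5.4 shows that the exponent $3/4$ cannot be improved.

### 6.2 Bounded price coefficients

The hard models of Section 5 have less noise as $\varepsilon$ decreases. A fixed mixed logit with bounded price coefficients needs fewer customers. This follows by combining quadrature with low-discrepancy sets for boxes, in the spirit of Aistleitner & Dick (2014).

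**Proposition 6.2.** *Consider a mixed logit with all $b_{it}\le\kappa$, where $\kappa\ge1$, and let $\varepsilon\le1/4$. It has an equally weighted sample of size*
$$\big(J\kappa\log(1/\varepsilon)\big)^{O(J)}\,\varepsilon^{-1}$$
*with $\sum_i|\hat P_i(p)-P_i(p)|\le\varepsilon$ on $[0,1]^J$.*

*Proof.* Condition on everything but the Gumbel terms. The resulting logit probabilities are analytic and bounded by $1/\cos1<2$ when all $|\mathrm{Im}\,p_j|\le1/\kappa$. Their tensor Chebyshev coefficients on $[0,1]^J$ are therefore at most $2^{J+1}(1+1/\kappa)^{-|\alpha|}$ at multi-index $\alpha$. Truncating below degree $k=O(\kappa(J\log2\kappa+\log(1/\varepsilon)))$ in each variable leaves an error of at most $\varepsilon/(8J)$.

By Carathéodory's theorem, a mixture of $G\le Jk^J+1$ logit classes has the same expected truncated coefficients as the model. Its total error is at most $\varepsilon/2$.

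Within one class the price coefficients are constant, so the $J$ orders used for product $i$ in Proposition 3.1 do not move. Given $n$ draws from the mixture, apply Lemma 4.1 to each class and product. Each type lies in at most $J(\log n+2)^J$ canonical sets. Each set $S_i(p)$ with $i\ge1$, and the whole list, is a disjoint union of at most $G(\log n+2)^J$ of them.

The theorem of Beck & Fiala (1981) gives signs whose sum on each canonical set is at most twice the largest number of sets containing one type. Lemma 3.3 thus applies with $\Delta(n)=2GJ(\log n+2)^{2J}$. Starting from a sufficiently large independent sample, it leaves $M$ types with total error $G(J\log 2M)^{O(J)}/M$. This is at most $\varepsilon/2$ for some $M$ of the stated size. □

The power of $1/\varepsilon$ here is optimal for choice probabilities. When only $p_1$ varies, $\hat P_1$ takes at most $M+1$ values, while $P_1$ is continuous and not constant if product 1 is ever available.

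## 7 Conclusions

For linear utilities, the worst-case number of simulated customers needed to reproduce revenue at all prices has two regimes. With few products relative to $\log(1/\varepsilon)$, it is $2^{\Theta(J)}\varepsilon^{-4/3}$, and a model-free thinning of independent draws attains it. With many products, independent draws are close to the best possible design.

The lower bounds concern accuracy at all prices. They do not show that so many customers are needed to identify one good price vector. The constants in our upper bounds are large, and we have not tested the algorithm numerically. It remains open to determine the exact exponent when $J$ is proportional to $\log(1/\varepsilon)$, and whether the logarithmic factors are necessary under capacities.
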